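# A SQUARE-ROOT-OF-DIMENSION LAW FOR QUANTILE SENSITIVITIES OF LIPSCHITZ SIMULATION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pathwise derivatives give the gradient of a mean from a number of simulation runs that does not depend on the number $d$ of parameters. We determine what they achieve for a quantile. We assume uniformly Lipschitz sample paths and an output density bounded above and below near the quantile. The simulator is a black box that returns outputs and pathwise gradients and allows common random numbers. For every small fixed accuracy, the worst-case number of runs needed to estimate the gradient of a smooth quantile, or to minimize a convex quantile over the unit ball, has exact order $\sqrt{d/\log d}$. We also find the joint dependence on $d$ and the accuracy $\epsilon$, up to logarithms. It is $\sqrt d\,\epsilon^{-3}+\epsilon^{-4}$ for estimating a Lipschitz gradient, in every dimension, and $\sqrt d\,\epsilon^{-3}$ for convex minimization when $d\ge\epsilon^{-22}$.

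## 1 INTRODUCTION

Capital requirements and service guarantees are often stated through a quantile $q(\theta)$ of a random output $L(\theta)$. Its gradient identifies the parameters that matter and guides their optimization. A large model has many parameters, but automatic differentiation returns the whole pathwise gradient $D(\theta)$ for a small multiple of the cost of one run.

For means, the value of this information is well understood. With uniformly Lipschitz paths, $O(\epsilon^{-2})$ runs estimate the gradient, or minimize a convex mean over the unit ball, in any dimension $d$. Without derivatives, the cost is at least of order $d$ (Nemirovski and Yudin 1983).

For quantiles, Hong (2009) proves the identity $\nabla q=E[D\mid L=q]$ and builds a batching estimator on it. Liu and Hong (2007, 2009) give a kernel estimator with error of order $n^{-2/5}$. Conditional Monte Carlo (Fu, Hong, and Hu 2009) and the generalized likelihood ratio method (Peng et al. 2018) converge faster but use the analytical form of the model. Hu et al. (2022) and Noorani et al. (2024) use quantile gradient estimators in optimization. Hu, Song, and Fu (2023) and Cao, Hu, and Hu (2026) give derivative-free methods. To our knowledge, none of this work determines the cost of dimension.

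Liu and Hong (2007) study a scalar parameter, on the grounds that coordinates can be treated separately. That settles consistency but not cost. The accuracy of their estimator depends on the smoothness of $y\mapsto E[D\mid L=y]$, which may deteriorate with $d$ even when $q$ is smooth or convex. We make no assumption on this conditional mean. For 1-Lipschitz paths and a density bounded above and below near the quantile, we prove the following worst-case run counts. In each row, the upper and lower bounds agree up to powers of $\log(d/\epsilon)$.

| Task, to accuracy $\epsilon$ | Condition on $q$ | Runs | Range |
|---|---|---|---|
| Estimate $\nabla q(0)$ | Lipschitz gradient | $\sqrt d\,\epsilon^{-3}+\epsilon^{-4}$ | all $d$ |
| Estimate $\nabla q(0)$ | Lipschitz Hessian | $\sqrt d\,\epsilon^{-5/2}$ | $d\ge\epsilon^{-3}$ |
| Minimize $q$ on the unit ball | convex | $\sqrt d\,\epsilon^{-3}$ | $d\ge\epsilon^{-22}$ |

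For small fixed $\epsilon$ we close the logarithmic gap: all three costs have order $\sqrt{d/\log d}$. In this class, pathwise derivatives therefore give at least a quadratic saving in $d$, but no algorithm can remove the dimension.

The upper bounds rest on one observation. If about $\sqrt d$ random seeds are rerun at Gaussian perturbations of $\theta$, the rank of the true quantile among their outputs hardly moves. Averaging derivatives along that rank estimates the gradient. The rank is unknown, so we obtain a short list of candidates. Finite differences resolve the list when $q$ is smooth. When $q$ is only convex, we show that its span is enough.

Several tools come from earlier work. These include Gaussian smoothing (Duchi, Bartlett, and Wainwright 2012), adjusting a rank with a control (Hsu and Nelson 1990), and randomized telescoping sums (Rhee and Glynn 2015; Asi et al. 2021). Candidate lists with later verification appear in Charikar, Steinhardt, and Valiant (2017). Maheswaranathan et al. (2019) search in the span of unreliable gradients, and Marsden et al. (2025) use a tournament of line searches. Our lower bounds hide random directions, as in approximately convex optimization (Singer and Vondrák 2015; Risteski and Li 2016), and adapt the wall function of Bubeck et al. (2019).

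Section 2 gives the model and the sampling procedure. Sections 3 and 4 prove the upper and lower bounds, and Section 5 concludes.

## 2 BACKGROUND

Let $L(\theta,\xi)$ be the output at parameter $\theta\in\mathbb R^d$ and random seed $\xi$, and let $q(\theta)$ be its $\alpha$-quantile. Write $D=\nabla_\theta L$. Any gradient is set to zero where it does not exist. Norms are Euclidean, and $B$ is the closed unit ball. Fix $\alpha\in(0,1)$, $\kappa\ge2$ and $0<r\le\min(\alpha,1-\alpha)/2$.

**Assumption 1.** *For every $\xi$, the function $L(\cdot,\xi)$ is 1-Lipschitz.*

**Assumption 2.** *For every $\theta$, the distribution of $L(\theta,\xi)$ has a density on $[q(\theta)-r,q(\theta)+r]$ with values in $[1/\kappa,\kappa]$.*

These two assumptions hold throughout. Positive constants $c,C$ depend only on $\alpha,\kappa,r$, and $\epsilon$ is always below a small constant of the same kind. Put $\Lambda=\log(d/\epsilon)$. The assumptions imply that $q$ is 1-Lipschitz, that $\Pr\{L(\theta)\le q(\theta)\}=\alpha$, and that

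$$\Pr\{|L(\theta)-q(\theta)|\le t\}\le Ct\qquad(t\ge0).\tag{1}$$

Each task needs one further assumption.

**Assumption 3.** *For a given $\beta\in\{1,2\}$, the $\beta$-th derivative of $q$ exists and is 1-Lipschitz in operator norm.*

**Assumption 4.** *The function $q$ is convex.*

In one *run*, an algorithm chooses $\theta\in\mathbb R^d$, asks for either a new independent seed or a seed used earlier, and observes $(L,D)$. It may be adaptive and randomized. It has no other access to the model or to the law of the seed.

Let $N_\beta(d,\epsilon)$ be the least budget of runs with which some algorithm returns $\hat g$ with $|\hat g-\nabla q(0)|\le\epsilon$, with probability at least $2/3$, for every model satisfying Assumptions 1–3. Define $N_{\rm cvx}(d,\epsilon)$ in the same way under Assumptions 1, 2 and 4, for returning $\hat\theta\in B$ with $q(\hat\theta)\le\min_Bq+\epsilon$.

**Remark 1.** Without $D$, both tasks need at least order $d$ runs. Take $L=\langle v,\theta\rangle+U$, with $U$ uniform on $[-\alpha,1-\alpha]$ and $v$ a random unit vector. Then $d/2$ runs reveal only $d/2$ linear measurements of $v$, and the direction of the remaining component stays uniform.

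Below, $Z,Z_0,Z_1,\dots$ are independent standard normal vectors in $\mathbb R^d$, and $q_\sigma(x)=E\,q(x+\sigma Z)$.

The **screening procedure** takes a point $x$, positive integers $m,K$, and numbers $\sigma>0$ and $a\ge1$ with $s:=a\sigma\le1/2$. Set

$$n=\lceil m/s\rceil,\qquad w=C_0(m+\sqrt n)\sqrt{\log n},$$

where $C_0$ is a sufficiently large constant.

1. Run $n$ new seeds at $x+\sigma Z_0$. Keep those whose output ranks lie in $[n\alpha-w,n\alpha+w]$. Let $l$ be the number discarded from below.
2. Run every kept seed at $x+\sigma Z_1,\dots,x+\sigma Z_K$.

Ties are broken by index. For a kept rank $j$, let $G_j(z)$ be the derivative $D$ at $x+\sigma z$ of the kept seed whose output there is $(j-l)$-th smallest among the kept seeds. For other $j$, put $G_j=0$.

We use four standard facts; for the concentration bounds, see Boucheron, Lugosi, and Massart (2013) and Ball (1997).

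- **(F1)** If $H$ is $b$-Lipschitz, then $\Pr\{|H(Z)-EH(Z)|\ge t\}\le2e^{-t^2/(2b^2)}$.
- **(F2)** If $H$ is Lipschitz, then $|E\nabla H(Z)|=|E[ZH(Z)]|\le(EH(Z)^2)^{1/2}$.
- **(F3)** Two Lipschitz functions have equal gradients at almost every point where they agree.
- **(F4)** If $v$ is uniform on the unit sphere of $\mathbb R^p$ and $y$ is fixed, then $\Pr\{|\langle v,y\rangle|>\tau|y|\}\le2e^{-p\tau^2/2}$.

We also need to control order statistics at a rank that depends on the data.

**Lemma 1.** *Let $Y_1,\dots,Y_n$ be independent copies of $L(\theta)-q(\theta)$, with order statistics $Y_{j:n}$ and $Y_{0:n}=-\infty$. Let $R=\#\{i:Y_i\le0\}$. For any random $J\in\{0,\dots,n\}$,*

$$E\min(|Y_{J:n}|,r)^2\le Cn^{-2}\big(1+E(J-R)^2\big).$$

*For $J=\lceil n\alpha\rceil$, the right side is at most $C/n$.*

*Proof.* For $0<t<r$, let $N_+$ and $N_-$ count the observations in $(0,t]$ and $[-t,0]$. If $|Y_{J:n}|>t$, then $\min(N_+,N_-)\le|J-R|$. Both counts are binomial with mean at least $nt/\kappa$. Chernoff's bound gives

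$$\Pr\{|Y_{J:n}|>t\}\le2e^{-nt/(8\kappa)}+\Pr\{|J-R|>nt/(2\kappa)\}.$$

Multiply by $2t$ and integrate over $(0,r)$. The last claim holds because $R$ is binomial with mean $n\alpha$. ∎

## 3 UPPER BOUNDS

We first show that one rank in the screening procedure carries the gradient. We then turn this into algorithms for the two tasks.

### 3.1 A Short List of Candidates

The idea is that the error along the right rank is, with high probability, the gradient of a very small function. Gaussian averaging makes such a gradient small. Let $\mathcal F$ be the $\sigma$-field generated by the $n$ seeds and $Z_0$.

**Lemma 2.** *There are an $\mathcal F$-measurable multiple $J$ of $\lceil\sqrt m\rceil$ and an $\mathcal F$-measurable $2\sigma$-Lipschitz function $H$ with the following property. Define $e$ by*

$$G_J(z)=\nabla q(x+\sigma z)+\sigma^{-1}\nabla H(z)+e(z).$$

*For every fixed $y$ with $|y|\le a$,*

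$$EH(Z+y)^2\le Cs^2/m,\qquad E|e(Z+y)|^2\le C/m.$$

*Proof.* Put $Y_i(z)=L(x+\sigma z,\xi_i)-q(x+\sigma z)$ and $R(z)=\#\{i:Y_i(z)\le0\}$. Let $J$ be $R(Z_0)$ rounded down to a multiple of $\lceil\sqrt m\rceil$. Let $H(z)$ be $Y_{J:n}(z)$ truncated to $[-r,r]$. Each $Y_i$ is $2\sigma$-Lipschitz, and so is $H$. Write $Z'=Z+y$.

*The rank is stable.* Let $\bar Y_i=E[Y_i(Z)\mid\xi_i]$. By (F1) and $\sigma\le s$,

$$\Pr\{|Y_i(Z')-\bar Y_i|\ge2s+t\mid\xi_i\}\le2e^{-t^2/(8s^2)},\tag{2}$$

and the same holds with $Z_0$ in place of $Z'$. At $t=4s$ the right side is below $1/2$. Hence (1) gives

$$\Pr\{|\bar Y_i|\le t\}\le2\Pr\{|Y_i(Z')|\le t+6s\}\le C(t+s).$$

If the indicators of $Y_i(Z_0)\le0$ and $Y_i(Z')\le0$ differ, then one of these two values is at distance at least $|\bar Y_i|$ from $\bar Y_i$. Splitting according to $js\le|\bar Y_i|<(j+1)s$, we bound the probability of this by

$$C\sum_{j\ge0}(j+2)s\,e^{-(j-2)_+^2/8}\le Cs.$$

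Given $Z_0$ and $Z'$, the differences of these indicators are independent and have mean $\alpha-\alpha=0$. Therefore $E(R(Z_0)-R(Z'))^2\le Cns\le Cm$, and $E(J-R(Z'))^2\le Cm$. Lemma 1, applied given $Z'$, yields

$$EH(Z')^2\le Cm/n^2\le Cs^2/m.$$

*Discarding seeds is harmless.* Put $\zeta=4s+8s\sqrt{\log n}$ and consider three events.

(i) We have $\max_i|Y_i(Z')-Y_i(Z_0)|\le\zeta$. By (2), this fails with probability at most $4/n$.

(ii) Seeds discarded from below have $Y_i(Z_0)<-2\zeta$, and those discarded from above have $Y_i(Z_0)>2\zeta$. Given $Z_0$, the counts $\#\{Y_i(Z_0)<-2\zeta\}$ and $\#\{Y_i(Z_0)\le2\zeta\}$ are binomial. By (1), their means are within $Cn\zeta\le Cm\sqrt{\log n}$ of $n\alpha$. For large $C_0$, Hoeffding's inequality shows that (ii) fails with probability at most $4/n$.

(iii) We have $|H(Z')|<\min(\zeta,r)$. Since $\min(\zeta,r)\ge cs$, this fails with probability at most $C/m$.

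On all three events, $H(Z')=Y_{J:n}(Z')$ lies strictly between the two discarded groups at $Z'$. So $J$ is a kept rank, and the seed $i$ selected by $G_J(Z')$ has $Y_i(Z')=H(Z')$. By (F3), $e(Z')=0$ almost surely on these events. Since $|e|\le4$ and $n\ge m$, the second bound follows. ∎

**Lemma 3.** *Let $\sigma\le1/2$ and $n=\lceil m/\sigma\rceil$. With $C(n+m^2\log n)$ runs, one can produce a list of at most $C(\sqrt m+\sigma^{-1/2})\sqrt{\log n}$ vectors in $B$ such that*

$$E\min_{V\text{ in the list}}|V-\nabla q_\sigma(x)|^2\le C/m.$$

*Proof.* Use the screening procedure with $a=1$ and $K=m$, and put $V_j=m^{-1}\sum_{i=1}^mG_j(Z_i)$. List the zero vector and those $V_j$ for which $j$ is a kept rank divisible by $\lceil\sqrt m\rceil$. The list has at most $2w/\sqrt m+2$ entries and costs at most $n+m(2w+1)$ runs. These quantities obey the stated bounds.

The list contains $V_J$. Given $\mathcal F$, its variance is at most $1/m$ and its bias is

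$$\sigma^{-1}E[\nabla H(Z)\mid\mathcal F]+E[e(Z)\mid\mathcal F].$$

By (F2) and Lemma 2, this bias has mean square at most $C/m$. ∎

### 3.2 Estimating the Gradient

Two candidates can be merged by measuring one directional derivative, at a cost that does not depend on $d$. A knockout tournament then reduces the list to one vector.

**Theorem 1.** *For $\beta\in\{1,2\}$ and all $d\ge1$,*

$$N_\beta(d,\epsilon)\le C\big(\sqrt d\,\epsilon^{-2-1/\beta}+\Lambda^4\epsilon^{-4}\big).$$

*Proof.* Write $g=\nabla q(0)$. Assumption 3 gives $|\tfrac12(\nabla q(x)+\nabla q(-x))-g|\le|x|^\beta$. Hence, for every symmetric random vector $X$,

$$|E\nabla q(X)-g|\le(E|X|^2)^{\beta/2}.\tag{3}$$

Apply Lemma 3 with $x=0$, $m=\lceil\epsilon^{-2}\rceil$ and $\sigma=\epsilon^{1/\beta}/\sqrt d$. Then $n\le C\sqrt d\,\epsilon^{-2-1/\beta}$, and the list has $M\le C(\epsilon^{-1}+\epsilon\sqrt n)\sqrt\Lambda$ entries. By (3), the entry closest to $g$ has mean square error at most $C\epsilon^2$.

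*Directional measurements.* Put $\eta=\epsilon/\sqrt\Lambda$ and $t=\eta^{1/\beta}$. Compute once the sample quantile $y_0$ of $n_0=\lceil(\eta t)^{-2}\rceil$ new runs at $0$. Let $\Delta=F(y_0)-\alpha$, where $F$ is the distribution function of $L(0)$. By (1) and Lemma 1, $E\Delta^2\le C\eta^2t^2$.

Given a unit vector $u$, run $n_1=\lceil\eta^{-2}t^{-1}\rceil$ new seeds at each of $0$, $tu$ and $-tu$. Let $J$ count the outputs at $0$ that are at most $y_0$. Define $\hat\gamma$ as

$$\frac{L_{J:n_1}(tu)-L_{J:n_1}(-tu)}{2t}$$

truncated to $[-1,1]$, with $\hat\gamma=0$ if $J=0$.

Condition on all earlier data. The variable $1\{L(0)\le y_0\}-1\{L(\pm tu)\le q(\pm tu)\}$ has mean $\Delta$. By (1) and the Lipschitz property, its second moment is at most $|\Delta|+Ct$. Since $n_1t\ge1$, Lemma 1 shows that the errors $Y_\pm=L_{J:n_1}(\pm tu)-q(\pm tu)$ satisfy

$$E\min(|Y_\pm|,r)^2\le C(\Delta^2+t/n_1).$$

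The exact difference quotient of $q$ lies in $[-1,1]$, so $\hat\gamma$ differs from it by at most $Ct^{-1}\sum_\pm\min(|Y_\pm|,r)$. By (3), that quotient is within $\eta$ of $\langle g,u\rangle$. The conditional mean square error of $\hat\gamma$ is therefore at most $C(\Delta^2/t^2+\eta^2)$.

*The tournament.* Pad the list with zeros to a power of two, and merge its entries in pairs along a binary tree. Equal entries pass unchanged. For $v\ne v'$, measure $\hat\gamma$ in the direction $u=(v-v')/|v-v'|$ and return $v''=v+(\hat\gamma-\langle v,u\rangle)u$. The vectors $v,v',v''$ have the same component orthogonal to $u$. Hence

$$|v''-g|^2\le\min(|v-g|^2,|v'-g|^2)+(\hat\gamma-\langle g,u\rangle)^2.$$

Sum this along the path from the best entry to the root. The path has length at most $C\Lambda$ and is fixed before any measurement is made. The final mean square error is thus at most $C\epsilon^2+C\Lambda\eta^2\le C\epsilon^2$.

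The measurements cost at most

$$n_0+6Mn_1\le C\Lambda^2(\epsilon^{-4}+\sqrt n\,\epsilon^{-2})\le C(n+\Lambda^4\epsilon^{-4})$$

runs, and the cost of the list obeys the same final bound. Replace $\epsilon$ by $c\epsilon$ and apply Markov's inequality. ∎

### 3.3 Minimizing a Convex Quantile

Without smoothness, (3) is unavailable and the tournament no longer applies. Instead we descend within the span of all candidates found so far. Inside a subspace, a randomly perturbed version of Hong's (2009) estimator is affordable.

**Lemma 4.** *Let $P$ be an orthogonal projection of rank at most $k$, where $k\ge1$. Put $\sigma=\epsilon/\sqrt d$, $\rho=\epsilon/\sqrt k$ and $Q(x)=E\,q_\sigma(x+\rho PZ)$. With $b=\lceil k\epsilon^{-4}\rceil$ runs, one can produce $\hat g\in B$ in the range of $P$ such that $|E\hat g-P\nabla Q(x)|\le C\epsilon$.*

*Proof.* Run $b$ new seeds at $X=x+\rho PZ+\sigma Z_0$. Let $\hat g=PD$, where $D$ belongs to the seed of rank $\lceil b\alpha\rceil$. Let $H$ be $L_{\lceil b\alpha\rceil:b}(X)-q(X)$ truncated to $[-r,r]$.

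Lemma 1 gives $EH^2\le C/b$, so $\Pr\{|H|=r\}\le C/b$. Since $X$ has a density, (F3) gives $\nabla_ZH=\rho(\hat g-P\nabla q(X))$ almost surely on $\{|H|<r\}$. Both sides always have norm at most $2\rho$. Applying (F2) given the seeds and $Z_0$ bounds the bias by $C/(\rho\sqrt b)+C/b\le C\epsilon$. ∎

Keep $\sigma=\epsilon/\sqrt d$, and let $M,\Gamma\ge1$. An *$(M,\Gamma)$-explorer* is a procedure that, given $x$, returns at most $M$ vectors with the following property. For every fixed $u\in B$, their span contains a random vector $G$ with

$$E|G|^2\le C\Gamma,\qquad E\langle G,u\rangle\le\langle\nabla q_\sigma(x),u\rangle+C\epsilon.\tag{4}$$

The vector $G$ appears only in the analysis. It may depend on $u$, on the model and on extra randomness.

**Lemma 5.** *Under Assumption 4, $T=\lceil\Gamma\epsilon^{-2}\rceil$ calls to an $(M,\Gamma)$-explorer and $C\Gamma^2M\epsilon^{-8}$ further runs give $\hat\theta\in B$ with $Eq(\hat\theta)\le\min_Bq+C\epsilon$.*

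*Proof.* Put $k=TM$ and $\rho=\epsilon/\sqrt k$. Start from $x_1=0$ and $\mathcal V_1=\{0\}$. At step $t$, let $P_t$ be the projection onto $\mathcal V_t$ and do the following.

1. Obtain $\hat g_t$ from Lemma 4 at $x_t$ with $P=P_t$. Let $x_{t+1}$ be the projection of $x_t-\hat g_t/\sqrt T$ onto $B$.
2. Call the explorer at $x_t+\rho P_tZ$, with a new $Z$. Let $\mathcal V_{t+1}$ be spanned by $\mathcal V_t$ and its output.

Return $\hat\theta=T^{-1}\sum_{t\le T}x_t$. We have $\dim\mathcal V_t\le k$, and the cost is as stated. By induction, $x_t\in\mathcal V_t$.

Let $\theta^*$ minimize $q$ on $B$, and put $u_t=\theta^*-P_t\theta^*$. Let $G_t$ be the vector in (4) for $u=u_t$. The function $Q_t$ of Lemma 4 is convex and within $2\epsilon$ of $q$. Writing $E_t$ for expectation given the past,

$$\begin{aligned}
q(x_t)-q(\theta^*)-4\epsilon&\le\langle\nabla Q_t(x_t),x_t-\theta^*\rangle\\
&=\langle P_t\nabla Q_t(x_t),x_t-\theta^*\rangle-\langle\nabla Q_t(x_t),u_t\rangle\\
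&\le E_t\big[\langle\hat g_t,x_t-\theta^*\rangle-\langle G_t,u_t\rangle\big]+C\epsilon.
\end{aligned}$$

Telescoping $|x_t-\theta^*|^2$ gives $\sum_t\langle\hat g_t,x_t-\theta^*\rangle\le\sqrt T$.

For the other term, $G_t\in\mathcal V_{t+1}$ is orthogonal to $u_{t+1}$. The vectors $u_t-u_{t+1}=(P_{t+1}-P_t)\theta^*$ are mutually orthogonal, and their squared lengths sum to at most one. Therefore

$$\sum_t|\langle G_t,u_t\rangle|=\sum_t|\langle G_t,u_t-u_{t+1}\rangle|\le\Big(\sum_t|G_t|^2\Big)^{1/2}.\tag{5}$$

Take expectations, divide by $T$ and use convexity. The expected gap is at most $C\sqrt{\Gamma/T}+C\epsilon\le C\epsilon$. ∎

**Theorem 2.** *For all $d\ge1$,*

$$N_{\rm cvx}(d,\epsilon)\le C\big(\sqrt d\,\epsilon^{-3}\log^2(1/\epsilon)+\Lambda^5\epsilon^{-14}\big).$$

*Proof.* Let $\Gamma=\lceil\log_2(1/\epsilon)\rceil$. Draw $I\in\{0,\dots,\Gamma\}$ with $\Pr\{I\ge i\}=4^{-i}$. Return the union of independent lists from Lemma 3 with $m=4^i$, for $0\le i\le I$.

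For the analysis, regard all $\Gamma+1$ lists as generated independently of $I$. Let $V^i$ be the entry of list $i$ closest to $\nabla q_\sigma(x)$, and put

$$G=V^0+\sum_{i=1}^I4^i(V^i-V^{i-1}).$$

Then $EG=EV^\Gamma$, which is within $C\epsilon$ of $\nabla q_\sigma(x)$. Since $E|V^i-V^{i-1}|^2\le C4^{-i}$, Minkowski's inequality gives $E[|G|^2\mid I]\le C4^I$. Also $E4^I\le\Gamma+1$. Thus (4) holds.

This explorer has $M\le C\Gamma(\epsilon^{-1}+\sigma^{-1/2})\sqrt\Lambda$ and expected cost at most $C(\Gamma/\sigma+\Lambda\epsilon^{-2})$. The expected total cost in Lemma 5 is at most

$$C\Big(\frac{\Gamma^2}{\epsilon^2\sigma}+\frac{\Gamma\Lambda}{\epsilon^4}+\frac{\Gamma^3\sqrt\Lambda}{\epsilon^9}+\frac{\Gamma^3\sqrt\Lambda}{\epsilon^8\sqrt\sigma}\Big).$$

The last term is the geometric mean of the first term and $\Gamma^4\Lambda\epsilon^{-14}$, so this sum has the required size. Replace $\epsilon$ by $c\epsilon$ to make the expected gap at most $\epsilon/6$. Stop, returning $0$, if the cost would exceed six times its expected bound. Two applications of Markov's inequality finish the proof. ∎

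### 3.4 Fixed Accuracy

Among polynomially many Gaussian vectors, some reach a distance of order $\sqrt{\log d}$ in any given direction. Rerunning kept seeds is cheap, so this yields a further saving.

**Theorem 3.** *For fixed $\epsilon$, each of $N_1$, $N_2$ and $N_{\rm cvx}$ is $O(\sqrt{d/\log d})$ as $d\to\infty$. The implied constant depends on $\epsilon$.*

*Proof.* Use the screening procedure with

$$\sigma=\epsilon/\sqrt d,\qquad a=\sqrt{(\log d)/10},\qquad m=\lceil\epsilon^{-2}\rceil,\qquad K=\lceil d^{1/5}\rceil.$$

Return all derivatives observed in its second step. There are $M=O(d^{0.46})$ of them, and the cost is $n+M=O(\sqrt{d/\log d})$.

Fix $u\in B$, and let $Z'=Z-aUu$ with $U$ independent and uniform on $[0,1]$. The density $f$ of $Z'$ relative to $Z$ is a mixture of densities of Gaussian shifts, so $Ef(Z)^2\le e^{a^2}=d^{1/10}$.

Accept each of $Z_1,\dots,Z_K$ with probability $\min(1,d^{-3/20}f(Z_i))$. We have $E\min(f(Z),d^{3/20})\ge1-d^{-1/20}$. Hence some point is accepted with probability $1-o(1)$, and the law of the first accepted point is within $o(1)$ of that of $Z'$ in total variation. These bounds are uniform in $u$, and the selection is independent of $\mathcal F$. Let $G$ be $G_J$ at that point, or zero if there is none. Then $|G|\le1$, and $G$ lies in the span of the output.

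Integrating over $U$ gives

$$\sigma^{-1}E\langle\nabla H(Z'),u\rangle=s^{-1}E[H(Z)-H(Z-au)].$$

By Lemma 2, this is at most $C/\sqrt m$ in absolute value, as is $E\langle e(Z'),u\rangle$. Therefore, for large $d$,

$$\big|E\langle G,u\rangle-E\langle\nabla q_\sigma(x-sUu),u\rangle\big|\le C\epsilon.\tag{6}$$

Under Assumption 4, $\langle\nabla q_\sigma(x-sUu),u\rangle\le\langle\nabla q_\sigma(x),u\rangle$. The procedure is thus an $(M,1)$-explorer, and Lemma 5 gives expected gap $C\epsilon$ at the required cost.

Under Assumption 3, $\nabla q$ is $C$-Lipschitz. For $\beta=2$, this follows from $|\nabla q|\le1$ and Taylor's formula. Call the procedure $m$ times at $x=0$. Let $P_t$ project onto the span of the first $t-1$ outputs, and put $u_t=g-P_tg$, where $g=\nabla q(0)$. Since $s\le\epsilon$, (6) gives $E_t\langle G_t,u_t\rangle\ge|u_t|^2-C\epsilon$. Inequality (5) applies with $g$ in place of $\theta^*$, and $|u_t|$ is nonincreasing. Hence

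$$E|u_{m+1}|^2\le m^{-1/2}+C\epsilon\le C\epsilon.$$

Now average $m$ independent copies of the estimator in Lemma 4 at $0$, with $P=P_{m+1}$ and $k=mM$. This takes $O(M)$ runs and estimates $P_{m+1}g$ with mean square error at most $C\epsilon^2$. Its mean square error for $g$ is at most $C\epsilon$.

Since $\epsilon$ was an arbitrary small constant, Markov's inequality completes both cases. ∎

## 4 LOWER BOUNDS

The hard models hide $k$ directions in a thin band of outputs around the quantile. A seed in the band reveals only one direction, however often it is rerun.

### 4.1 A Family of Models

Let $d\ge\epsilon^{-2}$, $k\le d/2$, $\lambda=k^{-1/2}$ and $\tau=4\sqrt{\Lambda/d}$. For small $\epsilon$ we have $\tau\le r/10$. Let $\epsilon\tau\le h\le\tau$, and choose two $C^1$ functions.

- The function $\psi$ vanishes on $[-h,h]$ and satisfies $0\le\psi'\le1$ and $|\psi(t)-t|\le2h$.
- The function $\phi$ has values in $[0,1]$, equals $1$ on $[-4h,4h]$, vanishes outside $[-10h,10h]$, and satisfies $|\phi'|\le1/(4h)$.

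Let $v_1,\dots,v_k$ be orthonormal. Let $\Psi(t,\theta)$ be a $C^1$ function, possibly depending on these vectors, with

$$|\partial_t\Psi|+|\nabla_\theta\Psi|\le1/3\qquad\text{whenever }|t|\le|\theta|.\tag{7}$$

Define

$$q_j(\theta)=\Psi(\langle v_j,\theta\rangle,\theta),\qquad p_j(\theta)=\Psi(\psi(\langle v_j,\theta\rangle),\theta),\qquad p=\frac1k\sum_jp_j.$$

A seed is an independent pair $(U,I)$, with $U$ uniform on $[-\alpha,1-\alpha]$ and $I$ uniform on $\{1,\dots,k\}$. The output is

$$L(\theta,U,I)=p(\theta)+U+\phi(U)\big(q_I(\theta)-p_I(\theta)\big).\tag{8}$$

**Lemma 6.** *Model (8) satisfies Assumptions 1 and 2, and $q=k^{-1}\sum_jq_j$.*

*Proof.* By (7), the gradients of $p_j$ and $q_j$ have norm at most $1/3$. This gives Assumption 1. Also $|q_j-p_j|\le2h$, so $\partial L/\partial U\in[1/2,3/2]$. Hence $L$ has a density in $[2/3,2]$ on $[p-\alpha,p+1-\alpha]$. For $|y|\le2h$,

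$$\Pr\{L\le p+y\mid I=j\}=\alpha+y-(q_j-p_j).$$

Averaging over $j$ identifies $q$. Since $|q-p|\le2h\le r$, Assumption 2 follows. ∎

**Remark 2.** In (8), the paths and the quantile are $C^1$. The density and $E[D\mid L=y]$ are continuous near the quantile. These models therefore satisfy Assumptions 1–3 of Liu and Hong (2007) in every coordinate.

Now draw the orthonormal vectors uniformly at random, and fix an algorithm with $N\le k/(800h)$ runs. Let $A$ be the set of indices $I_i$ of those among the first $N$ seeds that have $|U_i|\le10h$. Let $\mathcal G$ be generated by these $N$ seeds, the algorithm's own randomness, and $(v_j)_{j\in A}$. Write $y^\perp$ for the component of $y$ orthogonal to $(v_j)_{j\in A}$. Call $y$ *typical* if

$$|\langle v_j,y\rangle|\le\tau|y^\perp|\qquad\text{for all }j\notin A.$$

**Lemma 7.** *We have $\Pr\{|A|>k/4\}\le1/10$. Any $2N+1$ vectors that are $\mathcal G$-measurable are all typical with probability at least $19/20$.*

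*Proof.* The first claim follows from $E|A|\le20hN\le k/40$. Given $\mathcal G$, each $v_j$ with $j\notin A$ is uniform on the unit sphere of a space of dimension at least $d/2$. Since $h\ge\epsilon/\sqrt d$, we have $kN\le(d/\epsilon)^3$. By (F4), the second claim fails with probability at most

$$2k(2N+1)e^{-d\tau^2/4}\le6\epsilon/d\le1/20.\qquad∎$$

Define the *reduced model* by replacing every $v_j$ with $j\notin A$ by zero, also inside $\Psi$. Run the algorithm on it with the same seeds and randomness. Its queries and output are $\mathcal G$-measurable.

Note that $\phi(U_i)=0$ unless $I_i\in A$. By induction on the runs, the real and reduced executions coincide if the following holds at every reduced query:

> **(∗)** All $p_j$, and all $q_j$ with $j\in A$, have the same values and gradients in the two models.

It suffices to show a failure probability above $1/3$ for random $v_1,\dots,v_k$, because some fixed choice then has the same property.

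### 4.2 The Estimation Problem

**Theorem 4.** *If $d\ge\epsilon^{-2}$ and $\beta\in\{1,2\}$, then*

$$N_\beta(d,\epsilon)\ge c\sqrt{d/\Lambda}\;\epsilon^{-2-1/\beta}.$$

*For all $d\ge1$, $N_1(d,\epsilon)\ge c(\sqrt{d/\Lambda}\,\epsilon^{-3}+\epsilon^{-4})$.*

*Proof.* Let $\chi(\theta)=\chi_0(|\theta|^2)$, where $\chi_0$ is a fixed smooth function with $\chi_0(0)=1$ that vanishes on $[1,\infty)$. The derivatives of $\chi$ have operator norms bounded independently of $d$. For a small absolute constant $c_0\le1$, take

$$k=\lfloor(c_0/(2\epsilon))^2\rfloor,\qquad\delta=\lambda^{1/\beta},\qquad h=\delta\tau,\qquad\Psi(t,\theta)=c_0\,t\,\chi(\theta/\delta).$$

Then (7) holds, and $q(\theta)=c_0\chi(\theta/\delta)\langle\bar v,\theta\rangle$, where $\bar v=k^{-1}\sum_jv_j$ has length $\lambda$. The derivative of $q$ of order $\beta+1$ has norm at most an absolute constant times $c_0\lambda\delta^{-\beta}=c_0$. So Assumption 3 holds, and $\nabla q(0)=c_0\bar v$.

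Condition (∗) holds at every typical query $\theta$. If $|\theta|\ge\delta$, then $\chi(\theta/\delta)$ and its gradient vanish. Otherwise $|\langle v_j,\theta\rangle|\le h$ for $j\notin A$, and $\psi$ and $\psi'$ vanish there. By Lemma 7, the two executions coincide with probability at least $19/20$.

Given $\mathcal G$, the vector $\bar v-\bar v^\perp$ is fixed and $\bar v^\perp$ is symmetric. The reduced output therefore has error at least $c_0|\bar v^\perp|$ with conditional probability at least $1/2$. If $|A|\le k/4$, this error is at least $c_0\lambda\sqrt3/2>\epsilon$. The real algorithm fails with probability at least $9/20-1/20>1/3$. Thus $N_\beta>k/(800h)$, which is the first claim.

For the second claim it remains to prove $N_1\ge c\epsilon^{-4}$, since this term dominates when $d<\epsilon^{-2}$. Put $f(\theta)=9\epsilon^2\sin(\theta_1/(3\epsilon))$ and $\Delta=72\epsilon^2$. Let $\varphi$ be a nondecreasing $C^1$ function that equals $0$ on $(-\infty,0]$ and $1$ on $[\Delta,\infty)$, with $\varphi'\le2/\Delta$. Take $L=U+\varphi(U)f(\theta)$, so that $\partial L/\partial U\in[3/4,5/4]$.

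Let $U+\alpha$ have distribution function either $x$ or $x-\gamma x(1-x)$ on $[0,1]$, where

$$\gamma=\frac{\Delta}{(\alpha+\Delta)(1-\alpha-\Delta)}.$$

The two quantile functions are $0$ and $\Delta+f(\theta)$. Both models satisfy Assumptions 1–3 with $\beta=1$, and their gradients at $0$ are $3\epsilon$ apart. The Kullback–Leibler divergence of the second seed law from the first is at most $\gamma^2\le C\epsilon^4$. A successful algorithm forces total variation distance at least $1/3$ between the laws of $N$ seeds. Pinsker's inequality gives $N\ge c\epsilon^{-4}$. ∎

### 4.3 The Optimization Problem

The cutoff $\chi$ destroys convexity. We replace it by a convex wall that masks the unknown directions at distant queries.

**Theorem 5.** *If $d\ge\epsilon^{-5}$, then $N_{\rm cvx}(d,\epsilon)\ge c\sqrt{d/\Lambda}\;\epsilon^{-3}$.*

*Proof.* Take $k=\lfloor(7\epsilon)^{-2}\rfloor$ and $h=4\lambda\tau$. For small $\epsilon$, the condition on $d$ gives $\tau\le\lambda^2/16$. Let $\mathcal K=\{y\in B:|\langle v_j,y\rangle|\le\tau\text{ for all }j\}$, and define

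$$W(\theta)=\max_{y\in\mathcal K}\Big\{\langle y,\theta\rangle-\frac\lambda8|y|^2\Big\},\qquad\omega(z)=\max_{0\le y\le1}\Big\{yz-\frac\lambda8y^2\Big\}.$$

Both functions are nonnegative, convex and $C^1$, and their gradients are the unique maximizers. Also $\omega$ vanishes on $(-\infty,0]$, and $z_+-\lambda/8\le\omega(z)\le z_+$. Put

$$\Psi(t,\theta)=\tfrac13\big[W(\theta)-\lambda+\omega(t-W(\theta)+\lambda)\big].$$

The function $(t,z)\mapsto z+\omega(t-z)$ is convex, and its partial derivatives are nonnegative and sum to one. Hence (7) holds and $q$ is convex.

Let $W^A$ be the wall of the reduced model. By Lemma 7, with probability at least $17/20$ we have $|A|\le k/4$, and the reduced queries $\theta$, the vectors $\nabla W^A(\theta)$ and the reduced output are all typical. We work on this event.

At a query $\theta$, the maximizer $\nabla W^A(\theta)$ is typical and so lies in $\mathcal K$. Therefore $W$ and $W^A$ have the same value and gradient at $\theta$. This proves (∗) for $j\in A$. For $j\notin A$ there are two cases.

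- If $|\theta^\perp|\le4\lambda$, then $|\langle v_j,\theta\rangle|\le h$, where $\psi$ and $\psi'$ vanish.
- If $|\theta^\perp|>4\lambda$, take $y=\theta^\perp/|\theta^\perp|$ in the definition of $W^A$. This gives $W(\theta)-\lambda\ge|\theta^\perp|-9\lambda/8\ge|\theta^\perp|/2\ge|\psi(\langle v_j,\theta\rangle)|$. The term $\omega$ in $p_j$ and its derivative then vanish in both models.

Thus (∗) holds, and the real output $\hat\theta\in B$ equals the reduced output and is typical.

For $j\in A$ we have $3q_j(\hat\theta)\ge-\lambda$. For $j\notin A$ we have $3q_j(\hat\theta)\ge-\tau-\lambda/8\ge-3\lambda/16$. Hence $3q(\hat\theta)\ge-7\lambda/16$.

At the unit vector $\theta^\circ=-\lambda\sum_jv_j$, we have $\langle v_j,\theta^\circ\rangle=-\lambda$ and $W(\theta^\circ)\le\tau/\lambda\le\lambda/16$. Hence $3q(\theta^\circ)\le-15\lambda/16$. The optimality gap is at least $\lambda/6>\epsilon$. It follows that $N_{\rm cvx}>k/(800h)$, which is the claim. ∎

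The table in Section 1 follows from Theorems 1, 2, 4 and 5. Theorems 3–5 give the exact cost of dimension.

**Theorem 6.** *For every sufficiently small fixed $\epsilon>0$, each of $N_1(d,\epsilon)$, $N_2(d,\epsilon)$ and $N_{\rm cvx}(d,\epsilon)$ is $\Theta(\sqrt{d/\log d})$ as $d\to\infty$.*

## 5 CONCLUSIONS

For black-box models with Lipschitz paths and a density bounded above and below near the quantile, we have found the cost of dimension in two tasks. Estimating the gradient of a smooth quantile and minimizing a convex quantile both take order $\sqrt{d/\log d}$ runs at small fixed accuracy.

These are worst-case results, and we have not tested the procedures numerically. The hard models have nonconvex sample paths and a conditional mean $E[D\mid L=y]$ that changes rapidly near the quantile. The lower bounds are not claimed for classes that exclude either feature, or for methods that use the model's formulas. The joint dependence on $d$ and $\epsilon$ outside the ranges in Section 1 remains open.
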